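# Best-Hit Ortholog Selection Can Make Quartet-Based Inference Statistically Inconsistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** ASTRAL-one handles paralogs by choosing one gene copy per species uniformly at random. A common practice is instead to take, in every species, the best hit of each gene of a reference species. We ask whether this attempt to find orthologs preserves statistical consistency. We assume an ultrametric species tree, constant duplication and loss rates, error-free gene trees and hits, random tie-breaking, and exact optimization. Under the gene duplication and loss model (GDL) we determine exactly which references are safe. ASTRAL on best hits is consistent for all rates and edge lengths if and only if every clade that branches off the path from the root to the reference, except possibly the one at the root, is a single species. Every reference is safe under GDL if a locus at the root leaves no copy in a given species with probability at most 0.56, and this constant cannot be raised to 0.575. Under the duplication-loss-coalescence model (DLCoal), failure requires no losses. If at least three speciations lie on the path from the root to the reference, then for every positive duplication rate and every loss rate there are edge lengths for which both best hits and reciprocal best hits are positively misleading.

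## 1 Introduction

Gene trees disagree with the species tree because of incomplete lineage sorting (ILS), duplications and losses. A basic requirement on an inference method is statistical consistency: given enough gene families, it should return the true species tree with probability tending to one.

ASTRAL [11] returns the tree that agrees with the most gene tree quartets. It is consistent under the multispecies coalescent (MSC), where the species quartet is always the most probable one [1]. For families with paralogs, Legried et al. [8] proved that ASTRAL-one, which keeps a uniformly random copy from each species, is consistent under GDL. Markin and Eulenstein [10] and Hill, Legried and Roch [5] presented extensions to the DLCoal model of Rasmussen and Kellis [12].

In practice, copies are often chosen with the aim of finding orthologs. Best hits and reciprocal best hits are standard tools for this [15], and a simple way to use them is to search every genome with the genes of one reference species. One might expect this to be at least as safe as a blind choice.

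The combinatorics of best hits, including the ways in which they misidentify orthologs, is well developed [3, 4, 13]. On the probabilistic side, Smith and Hahn [14] studied hidden paralogs in single-copy families, and Legried [7] studied anomalous trees under uniform sampling. We know of no earlier analysis of consistency under best-hit sampling.

In this work we show that best hits can mislead ASTRAL where random copies do not. We use ultrametric species trees, constant rates and error-free data throughout.

* Under GDL we characterize the reference positions for which best hits are consistent for all rates and edge lengths (Corollary 1). An outgroup is always such a position. In every position outside this class, reciprocal best hits can fail as well (Theorem 3).
* Under GDL the loss probability up to which best hits are consistent for every reference lies between 0.56 and 0.575 (Theorems 1 and 3).
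* Under DLCoal, if at least three speciations lie on the path from the root to the reference, both kinds of hits fail on suitable edge lengths for every positive duplication rate (Theorem 4).

As in [8, 10], we condition on the loci present at a speciation and track the loci from which the chosen genes descend. Those papers rely on each gene being equally likely to descend from each locus, which is false for best hits. We use a variance inequality in its place. It reduces every quartet either to a symmetric case or to a single trifurcation, which we then analyze directly.

## 2 Preliminaries

Rooted trees are binary and carry a root edge. We write $x\preceq y$, and say that $x$ is *below* $y$, if $x$ is a descendant of $y$. The species tree $S$ has at least four leaves and positive edge lengths. It is ultrametric, so every vertex has an *age*. Species are denoted by capital letters and their genes by the corresponding small letters.

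**Quartets.** The three unrooted binary trees on $a,b,c,d$ are written $ab|cd$, $ac|bd$ and $ad|bc$. When used as an event, $ab|cd$ includes the existence of all four genes.

### 2.1 GDL and DLCoal models

**GDL.** One locus starts at the top of the root edge. Each locus independently duplicates at rate $\lambda>0$, is lost at rate $\mu\ge0$, and enters both child edges at a speciation. Removing the lost lineages gives the *locus tree*. Under GDL this is the gene tree $G$.

Follow one locus for time $t$ along a path of $S$, and mark each of its descendants independently with probability $\pi$. By Kendall's formula [6],
$$P[\text{some descendant is marked}]=\frac{e^{(\lambda-\mu)t}\,\pi}{1+\pi z(t)},\qquad z(t)=\lambda\int_0^te^{(\lambda-\mu)x}\,dx. \tag{1}$$
Let $q(t)<1$ be the probability that there are no descendants. It is nondecreasing in $t$ and tends to $\min(1,\mu/\lambda)$.

**DLCoal** [12]. One child of each duplication is the *daughter* locus and the other is the *mother*. The gene tree is generated by the MSC on the whole locus tree, conditioned on all lineages of each daughter coalescing below its duplication. Lineages that reach the top of the root edge continue to coalesce in a single population. The population size is constant, and lengths are in coalescent units.

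### 2.2 Best-hit sampling

A gene $x$ of species $X$ is a *best hit* of a gene $r$ if $\mathrm{lca}_G(r,x)\preceq \mathrm{lca}_G(r,x')$ for every gene $x'$ of $X$. This is the *best match* relation of Geiß et al. [3]. Under a molecular clock it selects the genes at the smallest distance from $r$.

Fix a *reference* species $R$, and use every gene $r$ of $R$ as a *query*. For each query and each other species present in the family, choose a best hit of $r$ uniformly and independently. Output the restriction of $G$ to $r$ and the chosen genes.

**ASTRAL-BH** returns an unrooted binary tree that agrees with the largest number of quartets in the trees output from independent families. **ASTRAL-RBH** does the same, but keeps a chosen gene $x$ only if $r$ is also a best hit of $x$. Equivalently, the subtree that contains $x$ and hangs off the path from $r$ to the root must contain no gene of $R$.

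Let $\mathrm{sc}(ab|cd)$ be the expected number of output trees per family that display $ab|cd$. A method is *positively misleading* if the probability that it returns the unrooted topology of $S$ tends to 0. The law of large numbers gives the following.

**Observation 1.** *(i) If every quartet of $S$ has a strictly larger score than both alternatives, the method is consistent.*

*(ii) Let an internal edge of the unrooted species tree separate subtrees $\mathcal A,\mathcal B$ from subtrees $\mathcal C,\mathcal D$. If $\mathrm{sc}(ac|bd)>\mathrm{sc}(ab|cd)$ for all $(A,B,C,D)\in\mathcal A\times\mathcal B\times\mathcal C\times\mathcal D$, the method is positively misleading.*

For (ii), note that exchanging $\mathcal B$ and $\mathcal C$ changes exactly these quartets.

### 2.3 The family seen from a query

We use the standard spine construction (cf. [9]). A distinguished lineage, the *spine*, runs from the top of the root edge to a gene $r$ of $R$ and is never lost. It produces new loci at rate $2\lambda$, and at each speciation it sends a copy into the other child edge. All loci off the spine evolve independently under GDL.

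**Lemma 1.** *Under GDL, quartet scores are proportional to the corresponding probabilities for the query $r$ in the spine process.*

*Proof.* Let $H$ be the age of the top of the root edge. A line of descent to $R$ with no loss and with $j$ duplications at given times has density $\lambda^je^{-(\lambda+\mu)H}$. There are $2^j$ ways to choose the children that it follows. The product equals $e^{(\lambda-\mu)H}$ times the Poisson density $(2\lambda)^je^{-2\lambda H}$. The lineages that leave this line evolve independently. ∎

From now on, probabilities under GDL refer to the spine process.

## 3 Quartet probabilities under best-hit sampling

This section concerns ASTRAL-BH under GDL.

### 3.1 Loci at a speciation

Fix an internal vertex $v$ of $S$. Let $\mathcal F_v$ record everything that does not happen below $v$, including the genes chosen in species that are not below $v$.

Group the loci at $v$ into *blocks* according to the point at which their ancestral lines leave the spine. Order the blocks from the most recent such point to the oldest. If $R\preceq v$, the spine locus is numbered $0$ and forms the first block by itself.

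For a species $X\preceq v$, let $i_x$ be the locus at $v$ from which the chosen gene $x$ descends. Given $\mathcal F_v$, its law is a vector of total mass at most one, since $X$ may have no gene.

Call $X$ *free at $v$* if $\mathrm{lca}(X,R)\succeq v$. In that case $x$ is uniform among the genes of $X$ from the first block that has any. Since $S$ is ultrametric and the rates are constant, $i_x$ has the same law $m$ for all free species. Write $\delta_0$ for the unit mass at locus 0.

**Lemma 2.** *If $X\preceq v$ is not free at $v$, then $i_x$ has law $\alpha\delta_0+(1-\alpha)m$, where $\alpha\in[0,1]$ does not depend on $\mathcal F_v$.*

*Proof.* We have $i_x=0$ exactly when locus 0 leaves a gene in $X$. Otherwise the choice among the remaining loci has the same law as for a free species. It therefore suffices that locus 0 is at least as likely to leave a gene in $X$ as an ordinary locus is. This holds because discarding each birth on the spine with probability $1/2$, and killing the spine at rate $\mu$, gives the ordinary process. ∎

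Now let $S$ display $AB|CD$. If its restriction to these species is balanced, put $v=\mathrm{lca}(A,B,C,D)$. Otherwise name the species so that the restriction is $(((A,B),C),D)$, and put $v=\mathrm{lca}(A,B,C)$.

The gene quartet is determined by the *positions* of the four genes. These are their loci at $v$, except that in the caterpillar case $d$ itself is known. If three genes share a locus, the quartet is $ab|cd$. Otherwise it is read from the part of the gene tree recorded in $\mathcal F_v$, with two genes that share a locus being sisters.

Let $g(\nu_a,\nu_b,\nu_c,\nu_d)$ be the value of $P[ab|cd]-P[ac|bd]$ under this rule when the positions are independent with the given laws. In the caterpillar case we write $d$ as the last argument. Expectations of $g$ are taken over $\mathcal F_v$.

**Lemma 3.** *We have $g\ge0$ and $Eg>0$ if three arguments are $m$ and the other is $m$, $\delta_0$ or $d$. The same holds for $g(\delta_0,\delta_0,m,m)$ and $g(\delta_0,\delta_0,m,d)$.*

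*Proof.* Suppose three arguments are $m$. On the event that no three genes share a locus, permuting the three identically distributed genes shows that all quartets are equally likely. Off that event the quartet is $ab|cd$. If $i_a=i_b=0$, the quartet is always $ab|cd$. Strictness follows because, with positive probability, there is exactly one locus at $v$ and all four genes exist. ∎

The next lemma says that the shared history of $A$ and $B$ below $v$ can only favor the species quartet.

**Lemma 4.** *Let $K$ be the joint law of $(i_a,i_b)$ given $\mathcal F_v$. There is a law $\tilde K$ such that, for any fixed positions of $c$ and $d$, replacing $K$ by $\tilde K$ does not increase $P[ab|cd]-P[ac|bd]$, and:*

1. *if $A$ and $B$ are free at $v$, then $\tilde K=m\otimes m$;*
2. *otherwise $\tilde K$ is a convex combination of $m\otimes m$, $\delta_0\otimes m$, $m\otimes\delta_0$ and $\delta_0\otimes\delta_0$, with weights that do not depend on $\mathcal F_v$.*

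*Proof.* Let $w=\mathrm{lca}(A,B)$, and let $q_w$ be the value of $q$ at its age. First suppose that $A$ and $B$ are free at $w$.

Let $N_j$ be the number of loci at $w$ that descend from locus $j$ at $v$. These numbers are independent. Given them, $i_a$ and $i_b$ are independent with the common law
$$\nu(j)=q_w^{\,U_j}\,N_j\,\frac{1-q_w^{M_j}}{M_j}. \tag{2}$$
Here $M_j$ is the sum of the $N_i$ over the block of $j$, and $U_j$ is their sum over earlier blocks. We set $\nu(j)=0$ if $N_j=0$. Increasing $N_j$ does not increase $\nu(i)$ for any $i\ne j$, and does not decrease the total mass $\nu(\mathrm{all})=1-q_w^{\sum N_i}$.

Given the positions of $c$ and $d$, the quartet is $ab|cd$ exactly when $a$ and $b$ lie in the same component after the path from $c$ to $d$ is removed. So there is a partition $\Pi$ of the loci at $v$ such that $ab|cd$ holds exactly when $i_a$ and $i_b$ are in the same class. The other two quartets are equally likely, and hence
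$$P[ab|cd]-P[ac|bd]=\tfrac12\,E\Big[3\sum_{I\in\Pi}\nu(I)^2-\nu(\mathrm{all})^2\Big].$$
Take $\tilde K=E\nu\otimes E\nu$, which has the required form by Lemma 2. It suffices to prove
$$\sum_{I\in\Pi}\operatorname{Var}\nu(I)\ \ge\ \operatorname{Var}\nu(\mathrm{all}). \tag{3}$$

We resample one variable at a time, as in proofs of the Efron–Stein inequality [2]. Let $N_j'$ be an independent copy of $N_j$. Let $\Delta_j$ be the change in the vector $E[\nu\mid N_1,\dots,N_j]$ when its last argument is raised from $\min(N_j,N_j')$ to $\max(N_j,N_j')$, where the loci are listed in any order. Orthogonality of martingale increments gives, for every set $I$,
$$\operatorname{Var}\nu(I)=\tfrac12\sum_jE\,\Delta_j(I)^2 .$$
By the monotonicity above, $\Delta_j(i)\le0$ for $i\neq j$, while $\Delta_j(\mathrm{all})\ge0$. The class $I$ containing $j$ therefore satisfies $\Delta_j(I)\ge\Delta_j(\mathrm{all})\ge0$. This proves (3).

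In the remaining case exactly one of the two species, say $A$, is not free at $w$. Apply Lemma 2 at $w$. Given $\mathcal F_w$, the law of the locus of $a$ at $w$ is a mixture of the spine locus and a free choice, independent of the locus of $b$. In the first component $i_a=0$, so the joint law already has the required form by Lemma 2. The argument above applies to the second component. ∎

### 3.2 A trifurcation containing the reference

Let $v\prec v'$ be speciations on the path to $R$, with ages $t<t'$. Let $D$ satisfy $\mathrm{lca}(D,R)=v'$. Consider two auxiliary species $A$ and $B$ that evolve independently from the loci at $v$, so that $i_a$ and $i_b$ are independent with law $m$. Define
$$Z=P[i_a=i_b=0,\ d\text{ exists}]>0,$$
$$W=P[ra|bd,\ (i_a,i_b)\ne(0,0)],\qquad V=P[ab|rd,\ (i_a,i_b)\ne(0,0)].$$
The rule of Section 3.1 gives
$$Eg(\delta_0,m,m,d)=Z,\quad Eg(m,\delta_0,m,d)=Z+W-V,\quad Eg(m,m,\delta_0,d)=Z+V-W. \tag{4}$$
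If $\mu=0$, then $W=V=0$ and Lemmas 6 and 7 below are immediate. For the rest of Section 3 we assume $\mu>0$.

#### 3.2.1 Below $v'$

Put $q=q(t)$, $p=1-q$, $\bar q=q(t')\ge q$ and $\bar p=1-\bar q$. Also put
$$u=p\,z(t'-t),\qquad k=1+q,\qquad y=\frac{q}{1+ku},\qquad \theta=1-\frac{q}{(1+u)^2}.$$
Say that $A$ is *found* if it has a gene descending from the spine locus at $v'$, and likewise for $B$.

Mark each locus at $v$ independently with probability $\pi$. By (1), the births on the spine above $v$ that lead to a marked locus form a Poisson process with intensity $2\pi\,dz/(1+\pi z)$. Leaving a gene in $A$ corresponds to $\pi=p$, and leaving a gene in $A$ or $B$ corresponds to $\pi=kp$. Hence
$$P[A\text{ found}]=\theta,\qquad P[\text{neither found}]=y^2,\qquad h:=P[\text{only }A\text{ found}]=1-\theta-y^2 .$$
Since $k(1+u)/(1+ku)=1+y$, the blocks with genes in $A$, in $A$ but not $B$, and in both have respective intensities
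$$\frac{2\,du}{1+u},\qquad \frac{2y\,du}{1+u},\qquad \frac{2(1-y)\,du}{1+u}.$$

Let $W_0$ be the probability that both species are found and the block of $a$ strictly precedes that of $b$. Let $V_0$ be the probability that both are found and $a,b$ come from the same block other than $\{0\}$. Both vanish at $u=0$, and
$$\frac{dW_0}{du}=\frac{2h}{1+u},\qquad \frac{dV_0}{du}=\frac{2y^2(1-y)}{1+u},\qquad p^2+V_0+2(W_0+h)+y^2=1. \tag{5}$$

The sum $W_0+h$ is the probability that $A$ is found strictly first. It equals $pq$ at $u=0$ and has derivative $2y^3/(1+u)$. Using $dy/du=-y(1+y)/(1+u)$, we obtain
$$W_0+h=F(q)-J(y),\qquad F(q)=2\ln(1+q)-q,\qquad J(y)=\int_0^y\frac{2x^2}{1+x}\,dx. \tag{6}$$
The function $F$ increases on $[0,1]$. Let $q^*=0.574\ldots$ be the solution of $F(q^*)=1/3$.

We also need
$$\theta\ge1-y,\qquad h\ge y^2\big(\theta+p(1-y)\big),\qquad W_0\ge V_0 . \tag{7}$$
The first inequality is $(1+u)^2\ge1+ku$. For the second,
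$$\frac h{y^2}-\theta=\frac{(1+ku)^2+q^2-2q(1+u)^2}{q(1+u)^2}=\frac{p^2(1+u)^2+(p+ku)^2}{2q(1+u)^2}\ge\frac{p(p+ku)}{q(1+u)}\ge p(1-y).$$
The third follows from the first two and (5).

#### 3.2.2 Above $v'$

Condition on $\mathcal F_{v'}$. Let $a',b',d'$ be the best hits chosen among the descendants of the non-spine loci at $v'$. Each exists with the same conditional probability $s$, and $d'$ is independent of $(a',b')$. Put
$$s_2=P[a',b'\text{ exist}],\qquad \gamma=P[a'b'|rd']-P[ra'|b'd'],\qquad \bar s=\bar p+\bar qs=P[d\text{ exists}].$$

If both $A$ and $B$ are found, then $d$ is an outgroup to $r,a,b$. If only $A$ is found, the quartet is $ra|bd$ whenever $b$ and $d$ exist, and symmetrically for $B$. If neither is found, then either $d$ descends from the spine locus and the quartet is $ab|rd$, or $d=d'$. Therefore
$$Z=p^2E\bar s,\qquad V-W=E\big[\bar s\,(V_0-W_0-hs)+y^2(\bar ps_2+\bar q\gamma)\big]. \tag{8}$$

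**Lemma 5.** *Let $\beta=(\theta-\bar py)/\bar q$. Then*
$$s^2\le s_2\le s^2+\theta s(1-s)\qquad\text{and}\qquad 0\le\gamma\le\beta s^2+\bar p^2s .$$

*Proof.* The bound $\gamma\ge0$ follows from the proofs of Lemmas 3 and 4. We apply them to the non-spine loci at $v'$, with $d'$ as the third gene and $r$ as the outside gene.

*Covariances.* Let $f$ be the generating function of the number of loci at $v$ that descend from one non-spine locus at $v'$. By (1), $f(q)=\bar q$ and $f(q^2)=\bar q-\bar py$. Put $\kappa=1-y/\bar q\in[0,1]$. From $\theta\ge1-y$ we get $\kappa\le\theta$ and $\kappa\le\beta$.

A set of $n$ non-spine loci leaves a gene in $A$ with probability $\sigma=1-\bar q^{\,n}$. Let $\chi$ be the covariance between this event and the same event for $B$. By convexity of the $n$th power,
$$0\le\chi=\bar q^{\,n}\big((\bar q+\kappa\bar p)^n-\bar q^{\,n}\big)\le\kappa\,\sigma(1-\sigma). \tag{9}$$
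This gives both bounds on $s_2$.

*One block.* Suppose that the non-spine loci form a single block of size $n$. Let $x$ be the probability that $a'$ and $b'$ descend from the same one of them. When the loci of $a',b',d'$ are distinct, they form a uniform ordered triple and contribute nothing to $\gamma$. Thus
$$\gamma=sx-\frac sn(s_2-x)=s\Big(x-\frac{s_2}n+\frac xn\Big). \tag{10}$$

Let $\Lambda(\xi)=\xi f'(\xi)/f(\xi)$. The function $\log f(\xi)$ is convex in $\log\xi$, so $\Lambda$ is nondecreasing and $f(q\xi)/f(\xi)$ is nonincreasing. By (1), $f'(\xi)$ is proportional to $(1+(1-\xi)u/p)^{-2}$. Consequently, for $\xi\in[q,1]$,
$$\frac{qf'(q\xi)}{f'(\xi)}\ge1-\theta,\qquad \frac{\Lambda(q\xi)}{\Lambda(\xi)}\ge(1-\theta)\frac{f(q)}{f(q^2)}\ge(1-\theta)\Big(1+\frac{\bar py}{\bar q}\Big)\ge1-\beta. \tag{11}$$
The last step uses $\bar q+\bar py\le1$.

In (2), write $(1-q^M)/M=\int_q^1\xi^{M-1}d\xi$. With $\zeta=\xi\eta$ and integrals over $[q,1]^2$, this gives
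$$x=n\iint(\zeta f'(\zeta))'f(\zeta)^{n-1}\,d\eta\,d\xi,\qquad s_2-x=n(n-1)\iint\zeta f'(\zeta)^2f(\zeta)^{n-2}\,d\eta\,d\xi,$$
and hence
$$x-\frac{s_2}n=(n-1)\iint \Lambda'(\zeta)f(\zeta)^n\,d\eta\,d\xi .$$
In the first and third integrals, bound the displayed power of $f(\zeta)$ by that of $f(\xi)$, integrate over $\eta$, and apply (11). Since $n\int_q^1f'f^{n-1}=s$, we obtain
$$x\le\theta s,\qquad x-\frac{s_2}n\le\frac{n-1}n\,\beta s .$$
Finally, $\theta-\beta=\bar p(y-\theta)/\bar q\le\bar p$ and $s\le n\bar p$. So (10) yields
$$\gamma\le\beta s^2+(\theta-\beta)s^2/n\le\beta s^2+\bar p^2s.$$

*Several blocks.* We use induction, the case of no blocks being trivial. Let $\sigma,\chi,\gamma_0$ be the presence probability, covariance and value of $\gamma$ for the first block alone. Let $s_1,\chi_1,\gamma_1$ be the same quantities for the remaining blocks. Put $\tau=1-\sigma$, so that $s=\sigma+\tau s_1$. We split $\gamma$ according to the species that have genes from the first block.

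| Species | Contribution to $\gamma$ |
|---|---|
| $A,B,D$ | $\gamma_0$ |
| $A,B$ | $(\sigma^2+\chi)\tau s_1$ |
| $B,D$ | $-(\sigma\tau-\chi)\sigma s_1$ |
| $D$ | $(\tau^2+\chi)\sigma(s_1^2+\chi_1)$ |
| $A$ | $-(\sigma\tau-\chi)\tau s_1^2$ |
| none | $(\tau^2+\chi)\tau\gamma_1$ |

The two omitted cases give the third quartet. The four middle rows sum to $\chi(s_1+s_1^2)+\sigma(\tau^2+\chi)\chi_1$. By (9) and $\tau^2+\chi\le\tau$, this is at most $2\kappa\sigma\tau s_1$. Since $\kappa\le\beta$,
$$\gamma\le\beta\sigma^2+\bar p^2\sigma+2\beta\sigma\tau s_1+\tau^2(\beta s_1^2+\bar p^2s_1)\le\beta s^2+\bar p^2s.\qquad∎$$

### 3.3 Core observations

**Lemma 6.** *For all rates and edge lengths, $Z+W-V>0$.*

*Proof.* We have $\bar p+\bar q\beta=\theta+\bar p(1-y)\le\theta+p(1-y)$. Lemma 5 and (7) then give
$$y^2(\bar ps_2+\bar q\gamma)\le hs^2+h\bar ps(1-s)+y^2\bar q\bar p^2s<hs\bar s+p^2\bar s .$$
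Substituting this and $V_0\le W_0$ into (8) gives $V-W<Z$. ∎

**Lemma 7.** *If $\bar q\le0.56$, then $Z+V-W>0$.*

*Proof.* Use (5), (6) and (8), together with $\gamma\ge0$ and $s_2\ge s^2$. They give $Z+V-W\ge E[\bar s\,\Phi]$, where
$$\Phi=1-3F(q)+3J(y)-y^2+h(1-s)+y^2\,\frac{\bar ps^2}{\bar p+\bar qs}.$$
Put $q_0=0.56$ and $p_0=0.44$. The last fraction is at least $p_0s^2/(p_0+q_0s)$. This convex function of $s$ lies above its tangent at $s=1$, which is $p_0-p_0(1+p_0)(1-s)$. Moreover,
$$\frac h{y^2}=\frac{(1+ku)^2}{q(1+u)^2}-1\ge\frac1{q_0}-1>p_0(1+p_0).$$
Hence $\Phi\ge1-3F(q_0)+3J(y)-q_0y^2$.

The function $3J(y)-q_0y^2$ is smallest at $y_0=q_0/(3-q_0)$. There, $3J(y_0)\ge2y_0^3/(1+y_0)=\frac23q_0y_0^2$. Therefore
$$\Phi\ge1-3F(q_0)-\tfrac13q_0y_0^2>0.0118-0.0099>0.\qquad∎$$

## 4 Consistency of ASTRAL-BH under GDL

Each speciation on the path from the root of $S$ to $R$ has one child off that path. The species below this child form a *side clade*. Call $R$ *well placed* if every side clade, except possibly the one at the root, is a single species. For example, an outgroup is well placed, and so is every species of a caterpillar.

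**Theorem 1.** *Let $S$ be ultrametric, with a root of age $t_0$. Under GDL with constant rates, ASTRAL-BH is statistically consistent if $R$ is well placed or if $q(t_0)\le0.56$.*

The second condition holds for every species tree when $\mu\le0.56\lambda$. By Lemma 1 and Observation 1(i), it suffices to prove the following statement about quartets.

**Theorem 2.** *In the same model, with any reference, let $S$ display $AB|CD$. Then $P[ab|cd]>P[ac|bd]$ and $P[ab|cd]>P[ad|bc]$, except possibly when, up to renaming, all of the following hold:*

* *the restriction of $S$ to the four species is $(((A,B),C),D)$;*
* *$\mathrm{lca}(R,C)\prec\mathrm{lca}(A,B,C)$;*
* *$q(t')>0.56$, where $t'$ is the age of $\mathrm{lca}(A,B,C,D)$.*

Indeed, in the exceptional case $A$ and $B$ lie in the side clade of a non-root vertex, and $q(t_0)>0.56$.

The statement is symmetric in $A$ and $B$. So we only need to show that $\mathrm{gap}:=P[ab|cd]-P[ac|bd]$ is positive. Let $v$ be as in Section 3.1.

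### 4.1 The restriction of $S$ is balanced

At least one of the two cherries consists of species that are free at $v$. Exchanging $(A,B)$ with $(C,D)$ does not change the gap, so assume that $C$ and $D$ are free.

Given $\mathcal F_v$, the pairs $(i_a,i_b)$ and $(i_c,i_d)$ are independent. Apply Lemma 4 to each pair in turn. The gap is then at least a convex combination of
$$Eg(m,m,m,m),\quad Eg(\delta_0,m,m,m),\quad Eg(m,\delta_0,m,m),\quad Eg(\delta_0,\delta_0,m,m).$$
Only the first term occurs if $R$ is not below $v$. All terms are positive by Lemma 3.

### 4.2 The restriction of $S$ is a caterpillar

Given $\mathcal F_v$, the gene $d$ is known and $i_c$ is independent of $(i_a,i_b)$.

#### 4.2.1 Case: $R$ is not below $v$

The species $A,B,C$ are all free. By Lemmas 3 and 4, $\mathrm{gap}\ge Eg(m,m,m,d)>0$.

#### 4.2.2 Case: $R$ is below $v$, on the side of $A$ and $B$

The species $C$ is free. By Lemma 4 and (4), the gap is at least a convex combination of
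$$Eg(m,m,m,d),\quad Z,\quad Z+W-V,\quad Eg(\delta_0,\delta_0,m,d).$$
These are positive by Lemmas 3 and 6.

#### 4.2.3 Case: $R$ is below $v$, on the side of $C$

The species $A$ and $B$ are free. By Lemmas 2 and 4 and (4),
$$\mathrm{gap}\ge\alpha(Z+V-W)+(1-\alpha)\,Eg(m,m,m,d).$$
If $q(t')\le0.56$, this is positive by Lemmas 3 and 7. This proves Theorems 2 and 1. ∎

## 5 Inconsistency of ASTRAL-BH and ASTRAL-RBH

### 5.1 Under GDL

**Theorem 3.** *Fix a rooted species tree topology in which $R$ is not well placed, and assume GDL with constant rates.*

1. *If $q^*<\mu/\lambda\le1$, there are ultrametric edge lengths for which ASTRAL-BH is positively misleading.*
2. *If $\mu=\lambda$, there are ultrametric edge lengths for which ASTRAL-RBH is positively misleading.*

*Proof.* Let $v$ be a non-root vertex on the path to $R$ whose side clade has at least two species. Let $w$ be the root of that clade, and let $\mathcal A,\mathcal B$ be its two subclades. Let $\mathcal C\ni R$ be the clade of the other child of $v$, and let $\mathcal D$ contain the remaining species. Let $v'$ be the parent of $v$, and let $t<t'$ be the ages of $v$ and $v'$.

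Fix one species from each of the four sets. The process that starts from the spine locus at $v'$ on the side of $v$ is independent of whether $d$ exists and whether it is kept.

For fixed $t$ and $t'$, let the length of the edge $vw$ and the ages of all internal vertices of $\mathcal C$ tend to 0. With probability tending to one, this process has no event on $vw$, and $c$ descends from locus 0 at $v$ and is kept. So in the limit it is the process of Section 3.2.1, with $c$ in the position of $r$. Since $\mu\le\lambda$, we have $u\to\infty$ as $t'\to\infty$. Then $y\to0$ and $h\to0$, so $A$ and $B$ are both found with probability tending to one.

(1) Choose $t$ with $q(t)>q^*$. By (6), we can choose $t'$ with $W_0>1/3$. Then choose the short edges small enough. Conditionally on the existence of $d$, each of $ac|bd$ and $ad|bc$ now has probability greater than $1/3$. Hence $ab|cd$ has probability less than $1/3$, and Observation 1(ii) applies.

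(2) Let first $t'\to\infty$ and then $t\to\infty$, so that $p\to0$. The probability that $a$ or $b$ descends from locus 0 tends to 0.

Blocks with a gene in at least one of $j$ given species among $A,B,R$ have limiting intensity $2j\,du/(1+ju)$. Taking differences, the blocks with genes in $A$ only, in $B$ but not $R$, and in $A$ and $B$ but not $R$ have respective intensities
$$\frac{2\,du}{(1+2u)(1+3u)},\qquad\frac{2\,du}{(1+u)(1+2u)},\qquad\frac{4u\,du}{(1+u)(1+2u)(1+3u)}.$$
A gene from one of these blocks is kept exactly when the block has no gene in $R$.

Put $\omega(u)=1/\big((1+u)(1+2u)^3(1+3u)\big)$ and condition on $d$ being kept. By dominated convergence,
$$P[ab|cd]\to\int_0^\infty4u\,\omega(u)\,du,\qquad P[ac|bd]\to\int_0^\infty2(1+u)I(u)\,\omega(u)\,du.$$
Here
$$I(u)=\int_u^\infty\frac{2(1+u)^2\,dx}{(1+x)^3(1+2x)}$$
is the probability that the first block after $u$ with a gene in $B$ has none in $R$.

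The bound $1/(1+2x)\ge\sum_{j=1}^3(2+2x)^{-j}$ gives
$$2(1+u)I(u)\ge\frac23+\frac1{4(1+u)}+\frac1{10(1+u)^2}\ge\frac{61}{60}-\frac{9u}{20}.$$
Also $(1+2u)^{-5}\le\omega(u)\le\frac43(1+2u)^{-5}$, so $\int\omega\ge\frac18$ and $\int u\,\omega\le\frac1{36}$. The limit of $P[ac|bd]-P[ab|cd]$ is therefore at least $\frac{61}{480}-\frac{89}{720}>0$. Observation 1(ii) applies again. ∎

**Corollary 1.** *Fix a rooted topology and a reference $R$. Under GDL, ASTRAL-BH is consistent for all constant rates and all ultrametric edge lengths if and only if $R$ is well placed.*

Since $q(t_0)\le\mu/\lambda$, Theorem 3 also shows that the constant 0.56 in Theorem 1 cannot be replaced by any number greater than $q^*=0.574\ldots$. ASTRAL-one is consistent on all of these examples [8], so the failure is caused by the choice of copies.

### 5.2 Under DLCoal

With ILS, even a well placed reference can be unsafe, and no losses are needed.

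**Theorem 4.** *Fix a rooted species tree topology with at least three speciations, counting the root, on the path to $R$. For every $\lambda>0$ and $\mu\ge0$ there are ultrametric edge lengths for which both ASTRAL-BH and ASTRAL-RBH are positively misleading under DLCoal.*

*Proof.* Let $v_1$ be the parent of $R$, and let $v_2$ be the parent of $v_1$. Let $\mathcal A$ and $\mathcal B$ be their side clades, and let $\mathcal D\neq\emptyset$ contain the species that are not below $v_2$.

Give the proper ancestors of $v_2$, and the top of the root edge, ages in $[\varepsilon,\varepsilon+\varepsilon^2]$. Give all other internal vertices ages in $(0,\varepsilon^2]$. Each species then lies below exactly one *long* edge, of length $\varepsilon+O(\varepsilon^2)$. All other edges have length at most $\varepsilon^2$.

Fix $A\in\mathcal A$, $B\in\mathcal B$ and $D\in\mathcal D$, so that $S$ displays $RA|BD$. By Observation 1(ii), it suffices to show that, as $\varepsilon\to0$,
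$$\mathrm{sc}(ab|rd)-\mathrm{sc}(ra|bd)=\begin{cases}\frac{11}{24}\lambda\varepsilon+o(\varepsilon)&\text{for best hits},\\[2pt] \frac{3}{20}\lambda\varepsilon+o(\varepsilon)&\text{for reciprocal best hits}.\end{cases} \tag{12}$$

The number of duplications and losses is dominated by the number of births in a Yule process of rate $\lambda+\mu$, started from one individual per species and run for time $2\varepsilon$. The number of queries is at most one more than this. So histories with two or more events, or with an event on a short edge, contribute $O(\varepsilon^2)$ to (12).

Next consider histories with no event, with a single loss, or with a single duplication on a long edge above neither $R$ nor $D$. Either one of the four species is missing, or their genes follow the ordinary MSC. In the latter case the quartet probabilities differ by at most the length of the edge $v_1v_2$ [1]. These histories also contribute $O(\varepsilon^2)$.

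Two kinds of history remain, each of probability $\lambda\varepsilon+O(\varepsilon^2)$. In both, the daughter locus sends one lineage $x$ into the mother locus. Write $r,a,b,d$ for the mother copies. With probability $1-O(\varepsilon)$, the five lineages $r,a,b,d,x$ reach the top of the root edge without coalescing with each other. They then form a Kingman tree.

In a Kingman tree on $n$ leaves, the root subtree that does not contain $r$ has $j$ leaves with probability $2(n-j)/(n(n-1))$. Applying this recursively for $n=5$, the sister subtree of $r$ has $1,2,3,4$ leaves with probabilities
$$\tfrac23,\quad\tfrac16,\quad\tfrac1{15},\quad\tfrac1{10}. \tag{13}$$
The other four labels are exchangeable.

**Case 1: one duplication, on the long edge above $D$.** Here $x$ represents a second gene of $D$. There is one query, and all hits are reciprocal. We compute the probability that the output pairs $A$ with $B$, given the size of the sister subtree of $r$.

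* *Size 1.* The subtree must be $d$ or $x$, which gives $1/2$.
* *Size 2.* It must be $\{a,b\}$ or $\{d,x\}$, which gives $1/3$.
* *Size 3.* It must contain $a$ and $b$ as a cherry, which gives $1/6$.
* *Size 4.* Symmetry gives $1/3$.

By (13), the total is $13/30$. The other two quartets are equally likely, so the difference is $\frac12(3\cdot\frac{13}{30}-1)=\frac3{20}$.

**Case 2: one duplication, on the long edge above $v_2$.** Here $x$ represents a clade of daughter copies $r',a',b'$. There are two queries.

*The query $r'$* selects $a'$ and $b'$, and both are reciprocal. The gene $d$ is an outgroup to these three, and whether it is kept is independent of their rooted topology. That topology is uniform if no coalescence occurs in the daughter below $v_2$, since the conditioning treats all lineages at $v_2$ alike.

Let $n_0$ be the number of species below $v_2$, and let $\ell$ be the distance from $v_2$ to the duplication. Before conditioning, all $n_0-1$ coalescences occur in time with probability at least a constant times $\ell^{n_0-1}$. They do so with the first one below $v_2$ with probability $O(\varepsilon^{n_0})$. The ratio tends to 0 for fixed $\ell/\varepsilon$, and $\ell/\varepsilon$ is asymptotically uniform on $(0,1)$. So this query contributes $o(\varepsilon)$ to (12).

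*The query $r$, with best hits.* The output pairs $A$ with $B$ whenever both hits are taken from $x$. We again consider the sister subtree of $r$.

* *Size 1.* It must be $d$ or $x$, which gives $1/2$.
* *Size 2.* Every pair except $\{a,d\}$ and $\{b,d\}$ works, which gives $2/3$.
* *Size 3.* The sets $\{a,b,x\}$, $\{a,b,d\}$, $\{a,d,x\}$, $\{b,d,x\}$ give $1,\frac13,\frac23,\frac23$, with mean $2/3$.
* *Size 4.* We get $\frac14+\frac34\cdot\frac13=\frac12$.

By (13), the total is $97/180$, so the difference is $37/120$.

*The query $r$, with reciprocal best hits.* All three hits are kept exactly when $x$ hangs by itself off the path from $r$ to the root, above both $a$ and $b$. If $d$ also joins below $x$, then $a,b,d$ are exchangeable. Otherwise $r,a,b$ form a clade and are exchangeable. In both situations the difference is 0.

Since $\frac3{20}+\frac{37}{120}=\frac{11}{24}$, this proves (12). ∎

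**Remark.** The examples in Theorem 3 have heavy loss, and those in Theorem 4 have very strong ILS. Our positive results concern ASTRAL-BH under GDL only. We have not determined whether an outgroup is a safe reference for ASTRAL-RBH or under DLCoal, nor the exact threshold between 0.56 and $q^*$.
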